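\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\thard}{\tau_{\mathrm{hard}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Variance of Non-Myopic Pathwise Policy Gradients\\ via a Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active feature acquisition (AFA), a policy buys feature values one at a time before making a prediction. Aronsson and Haghir Chehreghani train such policies with a straight-through gradient of the whole trajectory, and their main theorem bounds its variance in terms of the ambiguity and sensitivity of the decisions actually visited. We give a short, self-contained proof of this theorem under the same assumptions. A single scalar recursion controls the trajectory and replaces the adjoint analysis. A single first-moment estimate, obtained by shifting a logit in the Gumbel--Max identity, controls each decision. The argument also gives a sharper bound, in which the remaining acquisition cost takes the place of the remaining horizon. Under a hard budget, this removes the squared-horizon factor.
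\end{abstract}

\section{Introduction}\label{sec:intro}
When measurements are expensive, a predictor should request only those that matter for the instance at hand. This is the problem of \emph{active feature acquisition} (AFA). A measurement may be useful only because it reveals what to measure next, so training must credit early decisions for late outcomes. The \emph{non-myopic pathwise policy gradient} (NM-PPG) of \citet{aronsson2026} does this by differentiating an entire rollout, using Gumbel--Softmax relaxations \citep{jang2017,maddison2017} and the straight-through (ST) rule \citep{bengio2013}. Their main theoretical result, Theorem~3 in their paper, is an average-case bound on the variance of this gradient.

Three lines of earlier work bear on that bound. \emph{(i)} For one binary decision at temperature $\tau$, the ST Gumbel--Softmax variance is $O(1/\tau)$ \citep{shekhovtsov2021}. \emph{(ii)} The law of the Gumbel noise given the hard decision is explicit \citep{maddison2014}. It has been used to reduce variance \citep{paulus2021} and to compute the expected gap between the two largest perturbed logits \citep{fan2022}. \emph{(iii)} Pathwise gradients can explode along a trajectory \citep{parmas2018}, and recursions with global Lipschitz constants bound this growth \citep{wang2019,zhang2023}.

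The NM-PPG bound keeps the $1/\tau$ rate and replaces the global growth rate by quantities measured along the sampled path. The original proof, which is the only one we know, is long for two reasons. It propagates vector adjoints through a joint mask and survival state, with a separate copy of the parameters at each step. It also analyzes stopping through an exponential race conditioned on two different winners. This raises the question of \emph{whether either construction is needed}.

We show that neither is. Our contributions are the following. \emph{(i)} We reduce each decision to one conditional mean. Stopping enters only through its gap to the selected feature, which has a logistic law (Section~\ref{sec:local}). \emph{(ii)} We bound the gradient of every rollout by tracking one number, a weighted sum of the action perturbations so far (Section~\ref{sec:path}). \emph{(iii)} Squaring and averaging gives the full theorem, with smaller constants and a better dependence on the horizon (Section~\ref{sec:variance}). Appendix~\ref{app:relation} lists the ideas that we retain from the original proof.

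\section{Problem Formulation}\label{sec:problem}
We use the model of \citet{aronsson2026} and abbreviate their $\tau_{\mathrm{soft}}$ to $\tau$. Vector norms are Euclidean and matrix norms are spectral. An instance $(x,y)$ has $d$ features with costs $c(a)>0$, and $c(v)\triangleq\sum_a v_a c(a)$ for $v\in\mathbb R^d$. A mask $m$ exposes $x(m)\triangleq(m\odot x,m)$. Fix a budget $B$, a horizon $k$, a cost coefficient $\alpha\ge0$, and temperatures $\thard>0$ and $0<\tau\le\bar\tau<1$.

\textbf{Acquisition Process.}
The hard, relaxed, and ST masks start at $m_0=\tilde m_0=\bar m_0=\mathbf 0$. The feasible features at step $t$ are
\[
\mathcal F_t\triangleq\{a\in[d]:t<k,\ m_{t,a}=0,\ c(m_t)+c(a)\le B\},
\]
and $T\le k$ is the first step with $\mathcal F_T=\varnothing$. The action set $\mathcal A_t$ consists of $\mathcal F_t$ and the stopping action $d+1$, unless stopping is masked, as it is in the hard-budget case $\alpha=0$.

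For $t<T$, let $z_t$ be the policy logits $z_\theta(x(\bar m_t))$ restricted to $\mathcal A_t$. Put $u_t\triangleq z_t/\thard+\varepsilon_t$, where all noise coordinates are standard Gumbel variables, independent of each other and of the data. Define
\[
\tilde a_t\triangleq\softmax(u_t/\tau),\quad
q_t\triangleq\tilde a_{t,d+1},\quad
\tilde r_t\triangleq\softmax(u_{t,\mathcal F_t}/\tau),\quad
a_t\triangleq\argmax_{a\in\mathcal F_t}u_{t,a}.
\]
Masked actions receive mass zero. With $r_t\triangleq\operatorname{onehot}(a_t)$ and $\sg$ the stop-gradient operator, the updates are
\begin{align*}
m_{t+1}&=m_t+r_t, &
\tilde m_{t+1}&=\tilde m_t+(1-\tilde m_t)\odot\tilde r_t,\\
\bar r_t&=r_t-\sg(\tilde r_t)+\tilde r_t, &
\bar m_{t+1}&=m_{t+1}-\sg(\tilde m_{t+1})+\tilde m_{t+1}.
\end{align*}
The rollout always runs to $T$. Stopping acts through the survival mass $\tilde s_t\triangleq\prod_{j<t}(1-q_j)$.

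\textbf{Gradient Estimator.}
Let $\bar\ell_t\triangleq\ell(f_\phi(x(\bar m_t)),y)$ be the loss of the predictor $f_\phi$, and set $q_T\triangleq1$. The ST return is
\begin{equation}\label{eq:return}
\bar G\triangleq\sum_{j=0}^{T}\tilde s_jq_j\bar\ell_j+\alpha\sum_{j=0}^{T-1}\tilde s_{j+1}c(\bar r_j).
\end{equation}
Its ST gradient $g$ is the ordinary gradient in $\theta$ with $T$, $\mathcal A_t$, $r_t$, $m_t$, and all $\sg$ terms frozen at their forward values. The estimator $\widehat g$ is the average of $N$ independent copies of $g$.

\textbf{Ambiguity and Sensitivity.}
Let $p_t$ be the stopping probability under $\softmax(z_t/\thard)$, let $\pi_t^F\triangleq\softmax(z_{t,\mathcal F_t}/\thard)$, and let $P_t$ be the orthogonal projection of $\mathbb R^{\mathcal A_t}$ onto the vectors with zero sum. Set
\[
\eta_t\triangleq1-\pi^F_{t,a_t}+p_t(1-p_t),\qquad
\Lambda_t\triangleq\|P_t\,\partial z_t/\partial\bar m_t\|.
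\]
As in the original theorem, we assume that along feasible rollouts $\Lambda_t$ is bounded and
\begin{equation}\label{eq:assumptions}
\Bigl\|P_t\frac{\partial z_t}{\partial\theta}\Bigr\|\le L_\theta,\quad
|\bar\ell_t|\le M_\ell,\quad
\Bigl\|\frac{\partial\bar\ell_t}{\partial\bar m_t}\Bigr\|\le G_\ell,\quad
\|(c(a))_{a\in\mathcal F_t}\|\le C_c,\quad
c(a_t)\le c_{\max}
\end{equation}
for finite positive constants. The first derivative is taken with the mask input held fixed.

\section{A Short Proof of the Variance Bound}\label{sec:main}
This section states two estimates and the theorem that they imply. Both estimates concern the \emph{gain} of a decision,
\[
\kappa_t\triangleq\|\partial(\tilde r_t,q_t)/\partial z_t\|,
\]
which is a function of $z_t$ and $\varepsilon_t$ alone. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{The Gain of One Decision}\label{sec:local}
Fix the action set and the logits, and drop the index $t$. Let $\E_a$ denote expectation over the noise, given that the selected feature is $a$.

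\begin{proposition}[Maximum and mean gain]\label{prop:local}
For every feasible feature $a$, with $\eta=1-\pi_a^F+p(1-p)$,
\[
\kappa\le\frac{2}{3\thard\tau}
\qquad\text{and}\qquad
\E_a[\kappa]\le\frac{3\eta}{\thard(1-\tau)}.
\]
\end{proposition}
The product of these two bounds controls $\E_a[\kappa^2]$, so the second moment needs no separate calculation. The proof also explains the form of $\eta$. The gain is large only if some action nearly ties with $a$. The conditional density of the gap $u_a-u_b$ at zero is $\pi_b^F$ for a rival feature and $p(1-p)$ for stopping, and these densities sum to exactly $\eta$.

\subsection{A Scalar Recursion for the Full Trajectory}\label{sec:path}
For $t<T$, define the remaining acquisition cost and a corresponding scale by
\[
R_t\triangleq\sum_{j=t}^{T-1}c(a_j),\qquad
K_t\triangleq2M_\ell+G_\ell+\alpha(C_c+R_t).
\]

\begin{proposition}[Pathwise gradient bound]\label{prop:path}
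Under \eqref{eq:assumptions}, every rollout satisfies
\begin{equation}\label{eq:path}
\|g\|\le L_\theta\sum_{t=0}^{T-1}\tilde s_tK_t\,\kappa_t\prod_{j=t+1}^{T-1}(1+\Lambda_j\kappa_j).
\end{equation}
\end{proposition}
The idea is to perturb $\theta$ in one direction and add up the resulting perturbations of the actions, giving step $t$ the weight $\tilde s_tK_t$. The final sum bounds the change in the return. Because the weights never increase, each partial sum also bounds the weighted change in the current mask, and hence controls the next term. The sum therefore obeys a closed linear recursion, whose solution is \eqref{eq:path}.

\subsection{Variance Analysis}\label{sec:variance}
Let $C_1\triangleq4(1+\sqrt2)/(1-\bar\tau)$ and $C_2\triangleq2/(1-\bar\tau)$ be the original constants. Put $K\triangleq2M_\ell+G_\ell+\alpha(C_c+c_{\max})$ and
\[
\rho_t\triangleq C_1\frac{\eta_t\Lambda_t}{\thard}+C_2\frac{\eta_t\Lambda_t^2}{\thard^2\tau},
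\qquad
C_0\triangleq\frac{C_2L_\theta^2K^2}{\thard^2}.
\]
The constant $C_0$ does not depend on $N$, $k$, or $\tau$.

\begin{theorem}[Average-case variance of NM-PPG]\label{thm:main}
Under the assumptions of Section~\ref{sec:problem},
\begin{align}
\E\bigl[\|\widehat g-\E[\widehat g]\|^2\bigr]
&\le\frac{C_2L_\theta^2}{N\thard^2}\,
\E\Biggl[T\sum_{t=0}^{T-1}\tilde s_t^2\eta_t\frac{K_t^2}{\tau}\prod_{j=t+1}^{T-1}(1+\rho_j)\Biggr]\label{eq:sharp}\\
&\le\frac{C_0k}{N}\,
\E\Biggl[\sum_{t=0}^{T-1}\tilde s_t^2\eta_t\frac{(T-t)^2}{\tau}\exp\Biggl(\sum_{j=t+1}^{T-1}\rho_j\Biggr)\Biggr].\label{eq:original}
\end{align}
Both inequalities remain true when $C_1$ is lowered to $6/(1-\bar\tau)$.
\end{theorem}
The bound \eqref{eq:original} is Theorem~3 of \citet{aronsson2026}. It follows from the two propositions because, given the data and the hard path, the factors in each summand of \eqref{eq:path} are independent.

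The intermediate bound \eqref{eq:sharp} shows that only the acquisition costs give rise to the factor $(T-t)^2$. Prediction losses do not accumulate with the horizon, since their weights in \eqref{eq:return} sum to one. In the hard-budget case $K_t=K$, so \eqref{eq:original} holds with $(T-t)^2$ deleted. In general, $K_t\le2M_\ell+G_\ell+\alpha(C_c+B)$, however many steps remain.

\section{Conclusion}
We proved the NM-PPG variance bound from \emph{(i)} the maximum and conditional mean of the gain of one decision and \emph{(ii)} a scalar recursion that holds for every rollout. The proof needs no additional assumption, and it removes the squared-horizon factor under a hard budget. The amplification product remains, and we make no claim that it is tight.

\begin{thebibliography}{99}

\bibitem[Aronsson and Haghir Chehreghani(2026)]{aronsson2026}
L.~Aronsson and M.~Haghir Chehreghani.
Non-myopic active feature acquisition via pathwise policy gradients.
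arXiv:2605.05511, 2026.

\bibitem[Bengio et~al.(2013)]{bengio2013}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional computation.
arXiv:1308.3432, 2013.

\bibitem[Fan et~al.(2022)]{fan2022}
T.-H.~Fan, T.-C.~Chi, A.~I.~Rudnicky, and P.~J.~Ramadge.
Training discrete deep generative models via gapped straight-through estimator.
In \emph{ICML}, 2022. arXiv:2206.07235.

\bibitem[Jang et~al.(2017)]{jang2017}
E.~Jang, S.~Gu, and B.~Poole.
Categorical reparameterization with Gumbel-Softmax.
In \emph{ICLR}, 2017. arXiv:1611.01144.

\bibitem[Maddison et~al.(2014)]{maddison2014}
C.~J.~Maddison, D.~Tarlow, and T.~Minka.
A* sampling.
In \emph{NeurIPS}, 2014. arXiv:1411.0030.

\bibitem[Maddison et~al.(2017)]{maddison2017}
C.~J.~Maddison, A.~Mnih, and Y.~W.~Teh.
The Concrete distribution: A continuous relaxation of discrete random variables.
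In \emph{ICLR}, 2017.

\bibitem[Nair(2025)]{nair2025}
P.~Nair.
Softmax is $1/2$-Lipschitz: A tight bound across all $\ell_p$ norms.
arXiv:2510.23012, 2025.

\bibitem[Parmas et~al.(2018)]{parmas2018}
P.~Parmas, C.~E.~Rasmussen, J.~Peters, and K.~Doya.
PIPPS: Flexible model-based policy search robust to the curse of chaos.
In \emph{ICML}, 2018. arXiv:1902.01240.

\bibitem[Paulus et~al.(2021)]{paulus2021}
M.~B.~Paulus, C.~J.~Maddison, and A.~Krause.
Rao-Blackwellizing the straight-through Gumbel-Softmax gradient estimator.
In \emph{ICLR}, 2021. arXiv:2010.04838.

\bibitem[Shekhovtsov(2021)]{shekhovtsov2021}
A.~Shekhovtsov.
Bias-variance tradeoffs in single-sample binary gradient estimators.
In \emph{DAGM GCPR}, 2021. arXiv:2110.03549.

\bibitem[Wang et~al.(2019)]{wang2019}
H.~Wang, S.~Zheng, C.~Xiong, and R.~Socher.
On the generalization gap in reparameterizable reinforcement learning.
In \emph{ICML}, 2019. arXiv:1905.12654.

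\bibitem[Zhang et~al.(2023)]{zhang2023}
S.~Zhang, B.~Liu, Z.~Wang, and T.~Zhao.
Model-based reparameterization policy gradient methods: Theory and practical algorithms.
In \emph{NeurIPS}, 2023. arXiv:2310.19927.

\end{thebibliography}

\appendix

\section{Relation to the Original Proof}\label{app:relation}
Several ideas below come from \citet{aronsson2026}: centering the logits, the non-expansiveness of the mask update, bounding the mass of losing features through their pairwise gap densities, and conditioning on the hard path so that expectations factor after Cauchy--Schwarz. We prove each fact that we use. Propagating a perturbation forward and applying a discrete Gr\"onwall argument is standard; see \citet{wang2019} for reparameterized policies. The row-sum bound on the softmax Jacobian appears, for example, in \citet{nair2025}. The logistic law of a difference of two Gumbel variables is classical and underlies the binary analysis of \citet{shekhovtsov2021}.

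The simplification has three sources. \emph{(i) Monotone weights.} Placing survival and remaining cost in the weights of one sum eliminates the augmented state, its block Jacobians, the parameter copies, the suffix returns, and their adjoint recursions. \emph{(ii) One gap for stopping.} Comparing stopping directly with the selected feature eliminates the exponential clocks, the split according to the overall winner, and the residual race after stopping wins. \emph{(iii) One moment.} A single conditional mean replaces the four moment bounds for the feature and stopping Jacobians.

These savings do not enlarge the prefactor. The original proof has $C_0=4C_2L_\theta^2L_\alpha^2/\thard^2$ with
\[
L_\alpha\ge\|(G_\ell,\ M_\ell+\alpha c_{\max})\|+\|(\alpha C_c,\ M_\ell+\alpha c_{\max})\|\ge K/\sqrt2,
\]
so our $C_0$ is at most half as large.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:local}}
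Write $\Delta_b\triangleq u_a-u_b$ and $\zeta\triangleq q(1-q)\le1/4$. If stopping is masked, then $p=q=0$ and all terms involving $d+1$ are omitted.

\paragraph{1. From the gain to the gaps.}
As functions of $u/\tau$, the vector $\tilde r$ has Jacobian $S=\operatorname{Diag}(\tilde r)-\tilde r\tilde r^\top$ in the feature coordinates, and $q$ has gradient $\zeta\cdot(-\tilde r,1)$. Hence
\[
(\thard\tau\kappa)^2\le\|S\|^2+2\zeta^2.
\]
Since $S$ is symmetric, its norm is at most its largest absolute row sum, $\max_b2\tilde r_b(1-\tilde r_b)$. This is at most $1/2$, so $(\thard\tau\kappa)^2\le3/8<(2/3)^2$, which is the first claim.

The row sums are also at most $2(1-\tilde r_a)$, because $\tilde r_b\le1-\tilde r_a$ for $b\ne a$. Moreover, $\tilde a_a=(1-q)\tilde r_a$ gives
\[
\zeta=q\tilde a_a+\zeta(1-\tilde r_a)\le q\tilde a_a+\tfrac14(1-\tilde r_a).
\]
Any entry of a softmax is at most its ratio to any other entry. Thus $\tilde r_b\le e^{-\Delta_b/\tau}$ and $q\tilde a_a\le\min\{q,\tilde a_a\}\le e^{-|\Delta_{d+1}|/\tau}$. As $2+\sqrt2/4\le3$ and $\sqrt2\le3/2$, we obtain
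\begin{equation}\label{eq:gaps}
\thard\tau\kappa\le\|S\|+\sqrt2\,\zeta
\le3\sum_{b\in\mathcal F\setminus\{a\}}e^{-\Delta_b/\tau}+\frac32\,e^{-|\Delta_{d+1}|/\tau}.
\end{equation}

\paragraph{2. The law of the gaps.}
The Gumbel--Max identity says that, for positive weights $\omega_b$ with sum $W$, the index $a$ maximizes $\log\omega_b+\varepsilon_b$ with probability $\int_{\mathbb R}\omega_ae^{-v}\exp(-We^{-v})\,dv=\omega_a/W$.

Consider the event that $a$ is selected and $\Delta_b>v$. For a feature $b\ne a$ and $v\ge0$, it says that $a$ wins in $\mathcal F$ after $v$ is added to $u_b$. For $b=d+1$ and any real $v$, it says that $a$ wins in $\mathcal A$ after $v$ is added to $u_{d+1}$. Applying the identity and dividing by $\pi_a^F$ gives the conditional tails
\[
\mathbb P_a(\Delta_b>v)=\frac1{1+\pi_b^F(e^v-1)},
\qquad
\mathbb P_a(\Delta_{d+1}>v)=\frac{1-p}{1-p+pe^v}.
\]
Differentiating, a feature gap is supported on $(0,\infty)$ with density at most $\pi_b^Fe^v$. The stopping gap has density
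\[
\frac{p(1-p)e^v}{(1-p+pe^v)^2}\le p(1-p)e^{|v|}\qquad(v\in\mathbb R),
\]
since $1-p+pe^v\ge\min\{1,e^v\}$. Integrating \eqref{eq:gaps} against these bounds yields
\[
\thard\tau\,\E_a[\kappa]
\le3\Bigl(\sum_{b\in\mathcal F\setminus\{a\}}\pi_b^F+p(1-p)\Bigr)\int_0^\infty e^{v-v/\tau}\,dv
=\frac{3\eta\tau}{1-\tau}.\qquad\square
\]

\subsection{Proof of Proposition~\ref{prop:path}}
Fix a rollout and a unit vector $\nu$ in parameter space, and let a dot denote the ST derivative along $\nu$. The vectors $\bar r_t$ and $\tilde r_t$ have the same derivative, which we write as $\dot r_t$. Likewise, $\dot m_t$ is the common derivative of $\bar m_t$ and $\tilde m_t$. Define
\[
\delta_t\triangleq\|(\dot r_t,\dot q_t)\|,\qquad
w_t\triangleq\tilde s_tK_t,\qquad
D_t\triangleq\sum_{i<t}w_i\delta_i.
\]
The mask update gives $\dot m_{t+1}=(1-\tilde r_t)\odot\dot m_t+(1-\tilde m_t)\odot\dot r_t$. All coefficients lie in $[0,1]$ and $\dot m_0=\mathbf0$, so
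\begin{equation}\label{eq:mask}
\|\dot m_t\|\le\sum_{i<t}\delta_i.
\end{equation}

\paragraph{1. The sum controls the return.}
Regard \eqref{eq:return} as a polynomial in the variables $q_t$, $\bar r_t$, and $\bar\ell_t$. Telescoping gives the identity $\sum_{j=t}^T\tilde s_jq_j=\tilde s_t$. For $t<T$, the polynomial is affine in $q_t$, which occurs only in the terms with $j\ge t$. For every value of $q_t$ in $[0,1]$, these terms have their sum in $[-\tilde s_tM_\ell,\ \tilde s_t(M_\ell+\alpha R_t)]$. Comparing $q_t=0$ with $q_t=1$ gives $|\partial\bar G/\partial q_t|\le\tilde s_t(2M_\ell+\alpha R_t)$.

Next, $|c(\dot r_t)|\le C_c\delta_t$ because $\dot r_t$ is supported on $\mathcal F_t$, and the derivative of $\bar\ell_j$ is at most $G_\ell\|\dot m_j\|$ in absolute value. The chain rule, \eqref{eq:mask}, and $\tilde s_{t+1}\le\tilde s_t$ now give
\begin{equation}\label{eq:control}
|\langle g,\nu\rangle|
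\le\sum_{t<T}\tilde s_t(2M_\ell+\alpha R_t+\alpha C_c)\delta_t
+G_\ell\sum_{j=0}^{T}\tilde s_jq_j\sum_{t<j}\delta_t
\le D_T,
\end{equation}
since the double sum equals $\sum_{t<T}\tilde s_{t+1}\delta_t$.

\paragraph{2. The sum controls its next term.}
A common shift of the logits changes neither $\tilde r_t$ nor $q_t$. Therefore
\[
\delta_t\le\kappa_t\|P_t\dot z_t\|\le\kappa_t\bigl(L_\theta+\Lambda_t\|\dot m_t\|\bigr).
\]
Both $\tilde s_t$ and $K_t$ are nonincreasing in $t$, so \eqref{eq:mask} implies $w_t\|\dot m_t\|\le D_t$. It follows that
\[
D_{t+1}=D_t+w_t\delta_t\le(1+\Lambda_t\kappa_t)D_t+L_\theta w_t\kappa_t.
\]
Iterating from $D_0=0$ bounds $D_T$ by the right-hand side of \eqref{eq:path}. That expression does not depend on $\nu$, so \eqref{eq:control} proves the claim. $\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\E'$ denote expectation given $(x,y)$ and the hard path $(a_0,\ldots,a_{T-1})$. Since $\bar m_t=m_t$ in value, this conditioning fixes $T$ and every $\mathcal A_t$, $z_t$, $\eta_t$, $\Lambda_t$, and $K_t$. A prescribed path occurs exactly when, for each $t$, the noise $\varepsilon_t$ selects $a_t$ at the logits determined by that path. This is a product event. Under $\E'$, the vectors $\varepsilon_t$ are therefore independent, and each is conditioned only on its own selected feature. Proposition~\ref{prop:local} gives
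\[
\E'[\kappa_t]\le\frac{3\eta_t}{\thard(1-\bar\tau)},
\qquad
\E'[\kappa_t^2]\le\frac{2}{3\thard\tau}\,\E'[\kappa_t]\le\frac{C_2\eta_t}{\thard^2\tau}.
\]
Expanding the square shows that $\E'[(1+\Lambda_t\kappa_t)^2]\le1+\rho_t$ whenever $C_1\ge6/(1-\bar\tau)$, which includes the original value of $C_1$.

Now apply Cauchy--Schwarz to the $T$ summands of \eqref{eq:path}. In summand $t$, the factor $\tilde s_t$ depends only on $\varepsilon_0,\ldots,\varepsilon_{t-1}$, and each $\kappa_j$ with $j\ge t$ depends only on $\varepsilon_j$. The expectation thus factors:
\[
\E'\bigl[\|g\|^2\bigr]\le TL_\theta^2\sum_{t=0}^{T-1}\E'[\tilde s_t^2]\,K_t^2\,\frac{C_2\eta_t}{\thard^2\tau}\prod_{j=t+1}^{T-1}(1+\rho_j).
\]
Averaging over the data and the path, and using $\E[\|\widehat g-\E[\widehat g]\|^2]\le\E[\|g\|^2]/N$, proves \eqref{eq:sharp}. Finally, $T\le k$, $K_t\le K(T-t)$, and $1+\rho_j\le e^{\rho_j}$ give \eqref{eq:original}. $\square$

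\end{document}
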